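# The Optimal Search Interval for the Spatial Autoregression Model on Four-Neighbor Rasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact maximum likelihood estimation of the spatial autoregression (SAR) model requires one large determinant for each trial value of the autocorrelation parameter. The NORTHSTAR method of Celik et al. shortens the search by using the minimizer of the sum-of-squared-errors (*SSE*) term as an upper bound. We determine how far this bound can be improved for the row-normalized four-neighborhood. For every raster region with $n$ pixels, none of them isolated, and perimeter $P$, we prove

$$\operatorname{tr}(I-\rho W)^{-1}\ \ge\ n\,g(\rho)+\rho^2P/16\qquad(0\le\rho<1),$$

where $g$ is the Green function of the infinite square lattice at the origin. Neither $g$ nor the constant $1/16$ can be increased.

Consequently, when the *SSE* term is nondegenerate and has a positive minimizer, Whittle's determinant-free estimate exceeds the exact estimate on regions of every shape. It is the smallest valid upper bound that depends only on the *SSE* term. Its error has exact order $P/n$, with constants depending only on that term. The trace inequality without the perimeter term also holds for nearest neighbors in all higher dimensions. It fails for a planar 20-neighborhood.

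**Index Terms:** Spatial Autoregression Model, Maximum Likelihood, Whittle Approximation, Edge Effect, Lattice Green Function.

## I. Introduction

Given a set of pixels, a neighborhood matrix $W$, and data on the pixels, SAR estimation minimizes the sum of an expensive log-det term and a cheap *SSE* term. Celik, Kazar, Shekhar, Boley and Lilja [1] observed that the minimizer $\rho_0$ of the cheap term bounds the minimizer $\rho_{opt}$ of the sum. Their NORTHSTAR algorithm therefore searches only up to $\rho_0$. This interval does not shrink as the raster grows.

It is tempting to replace the log-det term by its limit on the infinite lattice, as Whittle did [2]. The resulting estimate $\rho_\infty$ is as cheap as $\rho_0$. To serve in an exact algorithm, however, its error must have a known sign. Real study areas have coastlines, holes and corridors, and row normalization changes the weights along all of them. We prove that for the four-neighborhood the sign is the same for every shape.

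### A. An Illustrative Example

Take the large-sample *SSE* term of a SAR field with parameter $1/2$ and no regressors. It is proportional to $(\rho-\rho_0)^2+\kappa^2$, with $\rho_0\approx0.8686$ and $\kappa^2\approx2.383$. Table I lists the intervals that this term gives.

**TABLE I. Search intervals, rounded outward**

| Method | Information used | Interval |
|---|---|---|
| NORTHSTAR [1] | *SSE* term | $[0,\ 0.869]$ |
| Theorem 4.2(a) | *SSE* term | $[0.220,\ 0.500]$ |
| Theorem 4.2(b) | *SSE* term, $n=10^6$, $P=4000$ | $[0.4976,\ 0.4999]$ |

The second interval is valid for every region. Apart from rounding, it cannot be shortened without more information.

### B. Problem Statement

**Given:**

- A *region*, meaning a nonempty finite set $\Omega\subset\mathbb Z^2$ in which every pixel has at least one of its four neighbors. It may be disconnected or have holes. We write $n=|\Omega|$.
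- The matrix $W$ with $W_{uv}=1/\deg u$ for neighbors $u,v\in\Omega$, and zeros elsewhere.
- A response $\mathbf y$ and regressors $\mathbf x$. We write $M$ for the orthogonal projection that annihilates the columns of $\mathbf x$.

**Find:** Without evaluating a determinant, an interval containing the minimizer $\rho_{opt}\in[0,1)$ of

$$\ell(\rho)=-\frac2n\ln\det(I-\rho W)+\ln q(\rho),\qquad q(\rho)=\|M(I-\rho W)\mathbf y\|^2. \tag{1}$$

**Objective:** Make the interval as short as possible.

**Constraints:**

- The vectors $M\mathbf y$ and $MW\mathbf y$ are linearly independent. Thus $q$ is a positive multiple of $(\rho-\rho_0)^2+\kappa^2$ with $\kappa>0$.
- $\rho_0>0$. Otherwise both terms of (1) are increasing and $\rho_{opt}=0$.

We call a quadratic of this form, with $\kappa>0$ and $\rho_0>0$, *admissible*. The *perimeter* of $\Omega$ is $P=\sum_{u\in\Omega}(4-\deg u)$.

### C. Related Work

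Earlier work falls into three groups.

*Exact solutions and bounds.* The log-det term can be computed from eigenvalues [3] or by sparse factorization [4]. Unimodality of (1) is known [1], [5]. Pace and LeSage [6] bound the log-det term using low-order traces of $W$, and Sao [7] gives recent bounds from trace powers. The quality of such bounds is governed by how many traces are computed. Ours use only $n$ and $P$ from the region, and become exact as $P/n\to0$.

*Lattice approximations.* The edge effect in Whittle's approximation was studied for stationary fields on growing rectangles by Guyon [8] and by Kent and Mardia [9]. Upper estimates of boundary order are familiar from that work. We know of no earlier result giving the sign of the error, or a matching lower bound, for row-normalized weights on arbitrary regions.

*Spectral comparison.* The closest mathematical results concern the unnormalized graph Laplacian. Harrell and Stubbe [10] adapted Kröger's method [11] to bound its eigenvalue sums on lattice subgraphs. Fontes and Mathieu [12] and Lyons [13] proved comparison theorems for its heat trace and other traces. These results do not transfer to $W$, because row normalization speeds up the walk at the boundary and moves the eigenvalues in the unfavorable direction. In fact, the comparison for general convex functions is false for $W$ (Section V-C).

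We borrow Kröger's idea of taking trial functions from the whole space. On its own, that idea incurs a loss at each boundary pixel. The new part of the proof recovers the loss pixel by pixel.

### D. Contributions

1. We prove a lower bound on $\operatorname{tr}(I-\rho W)^{-1}$ for all regions, with the optimal area term and the optimal constant in the term $\rho^2P$ (Theorem 4.1 and Proposition 5.1).
2. For each admissible $q$, we determine the shortest closed interval that contains $\rho_{opt}$ for all regions (Theorems 4.2 and 4.3).
3. For each admissible $q$, we show that $\rho_\infty-\rho_{opt}$ has exact order $P/n$. No choice of shape makes it $o(n^{-1/2})$ (Theorem 4.2).
4. We extend Whittle's upper bound to nearest neighbors in all higher dimensions (Appendix I), and refute it for general neighborhoods (Proposition 5.2).

### E. Outline of the Paper and Scope

Section II introduces the basic quantities, and Section III gives the search procedure. Section IV proves its correctness and the optimality results. Section V presents extremal examples, and Section VI concludes.

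The paper is analytical and reports no experiments. It treats the four-neighborhood, which is the default in [1]. The 8- and 12-neighborhoods also used there are not settled here.

## II. Basic Concepts: The Likelihood Equation and the Lattice

For a probability measure $\mu$ on $[-1,1]$ with mean zero, and an admissible $q$, put

$$f_\mu(\rho)=\int\frac{\lambda\,d\mu(\lambda)}{1-\rho\lambda},\qquad s(\rho)=-\frac{q'(\rho)}{2q(\rho)}=\frac{\rho_0-\rho}{(\rho-\rho_0)^2+\kappa^2}.$$

When $\mu$ is the eigenvalue distribution of $W$, we write $f_\Omega$. Then

$$\ell'=2(f_\Omega-s),\qquad 1+\rho f_\Omega(\rho)=\frac1n\operatorname{tr}(I-\rho W)^{-1}. \tag{2}$$

We need the known unimodality result in the following form.

**Lemma 2.1:** The function $f_\mu-s$ is negative at $0$ and has at most one zero in $(0,1)$. At that zero its derivative is positive.

*Proof:* We have $f_\mu(0)=0<s(0)$. By Cauchy–Schwarz, $f_\mu'\ge f_\mu^2$. Direct differentiation gives

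$$s'=s^2-\frac{\kappa^2}{((\rho-\rho_0)^2+\kappa^2)^2}<s^2.$$

Hence $(f_\mu-s)'>0$ at every zero, and there cannot be two zeros. ■

We set up the lattice in any dimension $d\ge2$, with $\Delta=2d$ neighbors per site. Regions and $W$ are defined as before. Let $K$ be the operator on $\ell^2(\mathbb Z^d)$ that averages over neighbors. Its Fourier symbol is $\varphi(\theta)=d^{-1}\sum_i\cos\theta_i$. Integrals over $\theta\in[-\pi,\pi]^d$ are normalized to total mass one.

For $0<\rho<1$, define

$$G=(I-\rho K)^{-1},\qquad H=(I-\rho^2K^2)^{-1}.$$

Write $G(u-v)$ for the kernel of $G$, and put $g=G(0)$ and $g_1=G(e_1)$. The *parity* of a site is the parity of its coordinate sum. The kernel of $H$ agrees with that of $G$ between sites of equal parity, and vanishes otherwise.

Since $G=I+\rho KG$, we have $g=1+\rho g_1$. We may therefore define $\Gamma$ by

$$g=1+\frac{\rho^2\Gamma}{\Delta},\qquad g_1=\frac{\rho\Gamma}{\Delta}. \tag{3}$$

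The series $g=\sum_k\rho^{2k}K^{2k}(0,0)$ shows that $\Gamma\ge1$ and that $\Gamma$ increases with $\rho$.

The spectral measure of $K$ gives $f_\infty=(g-1)/\rho$. *Whittle's estimate* $\rho_\infty$ is the zero of $f_\infty-s$ in $(0,1)$, or $1$ if there is none. Thus only the log-det term of (1) is replaced. In the plane, the classical formula

$$g(\rho)=\sum_{k\ge0}\binom{2k}{k}^2\Big(\frac\rho4\Big)^{2k}=\frac1{\operatorname{AGM}(1-\rho,\,1+\rho)}$$

makes $g$ cheap to evaluate, where AGM is the arithmetic-geometric mean. Here $g\to\infty$ as $\rho\to1$, so $\rho_\infty<1$.

Finally, a region made of separated pairs of pixels has $f_{pair}=\rho/(1-\rho^2)$. The zero $\rho_{pair}$ of $f_{pair}-s$ is the smaller root of

$$\rho_0\rho^2-(1+\rho_0^2+\kappa^2)\rho+\rho_0=0.$$

## III. Proposed Approach

For a planar region, define

$$f_{lo}(\rho)=f_\infty(\rho)+\frac Pn\cdot\frac{\rho}{16},\qquad f_{hi}(\rho)=f_\infty(\rho)+\frac Pn\cdot\frac{\rho}{2(1-\rho^2)^2}.$$

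The procedure has three steps.

1. Compute $\rho_0$, $\kappa$, $P$ and $\rho_\infty$.
2. Find a zero $\rho_-$ of $f_{hi}-s$ and a zero $\rho_+$ of $f_{lo}-s$ in $(0,\rho_\infty)$.
3. If $[\rho_-,\rho_+]$ is longer than the tolerance, minimize (1) on it by golden section search.

Both functions in Step 2 are negative at $0$ and positive at $\rho_\infty$, so bisection applies. Any choice of zeros will do. Only Step 3 evaluates determinants.

## IV. Analysis of the Search Interval

### A. Is the Infinite Lattice Extremal?

Fix $0<\rho<1$ and a region $\Omega\subset\mathbb Z^d$. Let $N(u)$ be the set of all $\Delta$ lattice neighbors of $u$. For $u\in\Omega$, put

$$a_u=\frac{\deg u}{\Delta},\qquad h_u=\Delta-\deg u,\qquad \psi_u=\frac1\Delta\Big(\mathbf 1_{N(u)\cap\Omega}-a_u\mathbf 1_{N(u)}\Big).$$

The entries of $\psi_u$ sum to zero. Also,

$$\|\psi_u\|^2=\frac{a_u(1-a_u)}{\Delta},\qquad \mathbf 1_{N(u)\setminus\Omega}=(1-a_u)\mathbf 1_{N(u)}-\Delta\psi_u. \tag{4}$$

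Let $j_u$ be the number of axes $i$ for which exactly one of $u\pm e_i$ lies in $\Omega$. Let $\alpha_u=\langle\psi_u,H\psi_u\rangle/\|\psi_u\|^2$, with $\alpha_u=1$ if $\psi_u=0$.

Lemma 4.1 describes these local vectors. Lemma 4.2 then bounds the trace by a sum of local terms.

**Lemma 4.1:** For every $u\in\Omega$:

(a) $(F(K)\psi_u)(u)=0$ for every continuous function $F$ on $[-1,1]$.

(b) $(H\psi_u)(v)\ge0$ for $v\in N(u)\cap\Omega$.

(c) $\|H\psi_u\|^2\ge\|\psi_u\|^2+j_u(\Gamma-1)/(4\Delta^2)$.

*Proof:* (a) By lattice symmetry, $F(K)(u,z)$ is constant for $z\in N(u)$. The entries of $\psi_u$ sum to zero.

(b) The kernel $G$ is positive and tends to zero at infinity, so it attains a maximum on $\mathbb Z^d\setminus\{0\}$. On that set $G=\rho KG$. As $\rho<1$, the maximum can occur only at a neighbor of $0$. Thus $G(z)\le g_1$ for all $z\ne0$.

The same equation gives $\sum_{z\in N(u)}G(v-z)=\Delta g_1/\rho$. All sites of $N(u)$ have the same parity, so (4) yields

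$$\Delta\,(H\psi_u)(v)=\frac{h_ug_1}{\rho}-\sum_{z\in N(u)\setminus\Omega}G(v-z)\ \ge\ 0.$$

(c) Take $u=0$. Split $\psi_u=\psi^++\psi^-$ into its symmetric and antisymmetric parts under $z\mapsto-z$. Their images under $H$ are orthogonal. Since $H\ge I$, we have $\|H\psi^+\|\ge\|\psi^+\|$.

The part $\psi^-$ is a sum of $j_u$ vectors $\pm(\delta_{e_i}-\delta_{-e_i})/(2\Delta)$, with distinct $i$. Their images are mutually orthogonal, because $H$ commutes with each coordinate reflection. Also $\|\psi^-\|^2=2j_u/(4\Delta^2)$. It therefore suffices to prove

$$\|H(\delta_{e_1}-\delta_{-e_1})\|^2=\int\frac{4\sin^2\theta_1}{(1-\rho^2\varphi^2)^2}\ \ge\ \Gamma+1. \tag{5}$$

Integration by parts in $\theta_1$ gives

$$\int\frac{\sin^2\theta_1}{(1-\rho\varphi)^2}=\frac d\rho\int\frac{\cos\theta_1}{1-\rho\varphi}=\frac{d\,g_1}{\rho}=\frac\Gamma2.$$

Shifting every $\theta_i$ by $\pi$ gives the same value with $1+\rho\varphi$ in the first denominator. Now (5) follows from $\int\sin^2\theta_1=1/2$ and

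$$\frac4{(1-t^2)^2}=\frac1{(1-t)^2}+\frac1{(1+t)^2}+\frac2{1-t^2}.\qquad■$$

**Lemma 4.2:** For each $u\in\Omega$, choose $b_u\ge0$ and $c_u\ge\sqrt{a_u}$ with $c_u^2+\Delta h_ub_u^2=1$. Put $t_u=c_u-\sqrt{a_u}$. Then

$$\operatorname{tr}(I-\rho W)^{-1}\ \ge\ ng+\frac{\rho^2}{\Delta}\sum_{u\in\Omega}\sigma_u,$$

where

$$\sigma_u=\frac{\Delta}{a_u}\|H\psi_u\|^2-(\Gamma-1)t_u^2-\Gamma(1-c_u^2)+\frac{2\sqrt{a_u}\,h_ub_u}{\rho}(\Gamma-\alpha_u). \tag{6}$$

*Proof:* The matrix $W$ is similar to the symmetric matrix $S$ with $S_{uv}=(\deg u\deg v)^{-1/2}$ for neighbors. Its spectrum lies in $[-1,1]$. Put $R=(I-\rho S)^{-1}$. We must bound $\operatorname{tr}R$.

We use matrices with rows indexed by $\Omega$, each row lying in $\ell^2(\mathbb Z^d)$, and the entrywise inner product. Define $V$ and $X$ by their rows:

$$V_u=c_u\delta_u+b_u\mathbf 1_{N(u)\setminus\Omega},\qquad X_u=\sqrt{a_u}\,G\delta_u.$$

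*Step 1: Replace the identity by $VV^T$.* A site outside $\Omega$ has at most $\Delta$ neighbors in $\Omega$. For $w\in\mathbb R^\Omega$, Cauchy–Schwarz gives

$$\|V^Tw\|^2=\sum_uc_u^2w_u^2+\sum_{z\notin\Omega}\Big(\sum_{u\in N(z)\cap\Omega}b_uw_u\Big)^2\le\sum_u(c_u^2+\Delta h_ub_u^2)w_u^2=\|w\|^2.$$

Thus $Q=I-VV^T$ is positive semidefinite. Rows of $V$ at sites of opposite parity have disjoint supports, so $\operatorname{tr}(SQ)=0$. Since $R\ge I+\rho S$, we get $\operatorname{tr}(RQ)\ge\operatorname{tr}Q$. Therefore

$$\operatorname{tr}R\ \ge\ \langle V,RV\rangle+\sum_u(1-c_u^2-h_ub_u^2). \tag{7}$$

*Step 2: Insert the lattice Green function.* We have $\mathbf 1_{N(u)\cap\Omega}/\Delta=\psi_u+a_uK\delta_u$. Hence

$$((I-\rho S)X)_u=\sqrt{a_u}\,\delta_u-\rho a_u^{-1/2}G\psi_u.$$

By Lemma 4.1(a), $(G^2\psi_u)(u)=0$, so $\langle X,(I-\rho S)X\rangle=g\sum_ua_u$. Put $T=V-(I-\rho S)X$. Expanding $\langle T,RT\rangle$ gives

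$$\langle V,RV\rangle=\sum_u\Big[2\sqrt{a_u}\,(c_ug+h_ub_ug_1)-a_ug\Big]+\langle T,RT\rangle. \tag{8}$$

*Step 3: Bound the residual from below.* Call a matrix *even* if each row $u$ is supported on sites with the parity of $u$. Call it *odd* if each row is supported on the other parity. Even and odd matrices are orthogonal, and left multiplication by $S$ exchanges the two kinds.

Write $T=B+Y+E$, where

$$B_u=t_u\delta_u,\qquad Y_u=b_u\mathbf 1_{N(u)\setminus\Omega}+\rho a_u^{-1/2}H\psi_u,\qquad E_u=\rho a_u^{-1/2}(G-H)\psi_u.$$

Here $B$ and $E$ are even, and $Y$ is odd. Lemma 4.1(a) gives $\langle B,E\rangle=0$. Let $U=\rho SB+Y$, which is odd, and let $Z=B+U$. Then

$$\langle T,Z\rangle=\|B\|^2+\langle Y,U\rangle,\qquad \langle Z,(I-\rho S)Z\rangle=\|B\|^2+\|U\|^2-2\rho\langle SB,U\rangle.$$

Since $I-\rho S$ is positive definite, completing the square gives

$$\langle T,RT\rangle\ \ge\ 2\langle T,Z\rangle-\langle Z,(I-\rho S)Z\rangle=\|B\|^2+\|U\|^2.$$

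By Lemma 4.1(b) and $t_v\ge0$, we have $\langle SB,Y\rangle=\sum_{u,v\in\Omega}S_{uv}t_vY_u(v)\ge0$. Also $\|SB\|^2=\sum_vt_v^2\sum_uS_{uv}^2\ge\sum_vt_v^2/\Delta$. Consequently

$$\langle T,RT\rangle\ \ge\ \sum_u\Big[\Big(1+\frac{\rho^2}\Delta\Big)t_u^2+\|Y_u\|^2\Big]. \tag{9}$$

*Step 4: Collect the terms at one pixel.* We drop the subscript $u$. Lemma 4.1(a) gives $\langle\mathbf 1_{N(u)},H\psi\rangle=\Delta(KH\psi)(u)=0$. Then (4) gives

$$\|Y_u\|^2=hb^2-\frac{2\rho\sqrt a\,hb\,\alpha}{\Delta}+\frac{\rho^2}{a}\|H\psi\|^2.$$

Combine (7)–(9), and use $1+a-2\sqrt a\,c=t^2+1-c^2$. The pixel contributes

$$-\Big(g-1-\frac{\rho^2}\Delta\Big)t^2-(g-1)(1-c^2)+2\sqrt a\,hb\Big(g_1-\frac{\rho\alpha}\Delta\Big)+\frac{\rho^2}a\|H\psi\|^2$$

to the lower bound on $\operatorname{tr}R-ng$. By (3), this equals $\rho^2\sigma_u/\Delta$. ■

The simplest choice is $b_u=0$ and $c_u=1$. For this choice, (4) and Lemma 4.1(c) give

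$$\sigma_u\ \ge\ 1-a_u+(\Gamma-1)\Big[\frac{j_u}{4\deg u}-(1-\sqrt{a_u})^2\Big]. \tag{10}$$

In the plane, only one type of pixel needs a different choice.

**Theorem 4.1 (Lattice Extremality Theorem):** For every region $\Omega\subset\mathbb Z^2$ with the row-normalized four-neighborhood, and every $0\le\rho<1$,

$$\frac{\rho^2P}{16}\ \le\ \operatorname{tr}(I-\rho W)^{-1}-n\,g(\rho)\ \le\ \frac{\rho^2P}{2(1-\rho^2)^2}. \tag{11}$$

*Proof:* The case $\rho=0$ is trivial, so let $\rho>0$.

*Lower bound.* We have $\sum_u(1-a_u)=P/4$. By Lemma 4.2, it suffices to achieve $\sigma_u\ge1-a_u$ at every pixel. For the four types in Table II, take $b_u=0$. The bracket in (10) is then nonnegative.

**TABLE II. The two terms of the bracket in (10)**

| Neighbors in $\Omega$ | $j_u$ | $j_u/(4\deg u)$ | $(1-\sqrt{a_u})^2$ |
|---|---|---|---|
| One | 1 | $1/4$ | $1/4$ |
| Two, at a right angle | 2 | $1/4$ | $<0.086$ |
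| Three | 1 | $1/12$ | $<0.018$ |
| Four | 0 | $0$ | $0$ |

The remaining type has exactly two neighbors, on opposite sides. Here $a=1/2$ and $h=2$. Choose

$$b=\frac{\rho}{16\sqrt2},\qquad c=\sqrt{1-\rho^2/64}.$$

These satisfy the conditions of Lemma 4.2, and $t^2\le(1-1/\sqrt2)^2<7/64$. By Cauchy–Schwarz, $\|H\psi\|^2\ge\alpha^2\|\psi\|^2=\alpha^2/16$. Thus (6) gives

$$\begin{aligned}\sigma_u&\ \ge\ \frac{\alpha^2}2-(\Gamma-1)t^2-\frac{\Gamma\rho^2}{64}+\frac{\Gamma-\alpha}8\\ &\ \ge\ \frac12+\frac78(\alpha-1)-\frac{\rho^2}{64}+(\Gamma-1)\Big(\frac18-\frac{\rho^2}{64}-t^2\Big),\end{aligned}$$

where we used $\alpha^2/2\ge1/2+(\alpha-1)$. The last term is nonnegative.

For each of the four unit vectors $e$, we have $(K\psi)(u+2e)=\psi(u+e)/4$. Hence $\|K\psi\|^2\ge\|\psi\|^2/16$. Since $H\ge I+\rho^2K^2$, it follows that $\alpha-1\ge\rho^2/16$. Therefore $\sigma_u\ge1/2+5\rho^2/128\ge1-a_u$.

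*Upper bound.* A closed walk $u_1,\dots,u_k,u_1$ in $\Omega$ has weight $\omega=\Delta^{-k}\prod_ia_{u_i}^{-1}$ in $\operatorname{tr}W^k$. Its excess over the lattice weight $\Delta^{-k}$ is

$$\omega\Big(1-\prod_ia_{u_i}\Big)\le\omega\sum_i(1-a_{u_i}).$$

The lattice weights of these walks sum to at most $nK^k(0,0)$. Therefore

$$\operatorname{tr}W^k-nK^k(0,0)\le k\sum_u(1-a_u)(W^k)_{uu}\le kP/4.$$

For odd $k$ there are no closed walks. Multiply by $\rho^k$ and use $\sum_{k\text{ even}}k\rho^k=2\rho^2/(1-\rho^2)^2$. ■

### B. Is the Search Interval Correct?

**Theorem 4.2:** Let $q$ be admissible. There are constants $C_1,C_2>0$, depending only on $q$, such that the following hold for every planar four-neighbor region and all data with *SSE* term $q$.

(a) $\rho_{pair}\le\rho_{opt}<\rho_\infty<\rho_0$.

(b) $\rho_\infty-C_2P/n\le\rho_-\le\rho_{opt}\le\rho_+<\rho_\infty$.

(c) $\rho_\infty-\rho_{opt}\ge C_1P/n\ge4C_1/\sqrt n$.

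*Proof:* By (2) and (11), $0<f_\infty<f_{lo}\le f_\Omega\le f_{hi}$ on $(0,1)$. The odd traces of $W$ vanish and the even traces are at most $n$, so also $f_\Omega\le f_{pair}$.

By Lemma 2.1, $f_\Omega-s$ is negative before $\rho_{opt}$ and positive after it. Evaluating it at $\rho_{pair}$, $\rho_\infty$, $\rho_-$ and $\rho_+$ places these four points as claimed. Since $s(\rho_\infty)=f_\infty(\rho_\infty)>0$, we have $\rho_\infty<\rho_0$.

Again by Lemma 2.1, $(s-f_\infty)(\rho)/(\rho_\infty-\rho)$ extends to a positive continuous function on $[0,\rho_\infty]$. Let $m_1$ and $m_2$ be its minimum and maximum. Then

$$m_1(\rho_\infty-\rho_-)\le(f_{hi}-f_\infty)(\rho_-)\le\frac{P/n}{2(1-\rho_\infty^2)^2},$$

$$m_2(\rho_\infty-\rho_{opt})\ge(f_\Omega-f_\infty)(\rho_{opt})\ge\frac{\rho_{pair}}{16}\cdot\frac Pn.$$

These inequalities define $C_2$ and $C_1$. Finally, if $\Omega$ meets $r_1$ rows and $r_2$ columns, then $P\ge2(r_1+r_2)\ge4\sqrt{r_1r_2}\ge4\sqrt n$. ■

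With tolerance $tol$, Step 3 therefore needs $O(\log(2+C_2P/(n\cdot tol)))$ determinants. It needs none when $C_2P/n\le tol$.

The ordering of the two estimates does not depend on the form of the data term. Theorem 4.1 says that the exact log-det term minus Whittle's is strictly increasing. So, with any function in place of $\ln q$, no global minimizer of the exact objective on $[0,1)$ exceeds a global minimizer of Whittle's. Otherwise, adding the two optimality inequalities would contradict strict monotonicity. This covers the spatial error model, for example.

### C. Can the Interval Be Shortened?

The first step of NORTHSTAR uses only $q$. We show that no rule restricted to this information can improve Theorem 4.2(a).

**Lemma 4.3:** Let $n\ge3$, and let $W$ be a nonzero $n\times n$ matrix with zero diagonal. Every admissible $q$ is the *SSE* term of some real-valued data with one regressor.

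*Proof:* Choose a coordinate vector $\mathbf y$ with $W\mathbf y\ne0$. Then $\Phi=[\mathbf y,\ W\mathbf y]$ has rank two. Write $q(\rho)=(1,-\rho)\,Q_0\,(1,-\rho)^T$, with $Q_0$ positive definite.

Let $\tau>0$ be the largest number for which $\Phi^T\Phi-\tau Q_0$ is positive semidefinite. This matrix is singular, so it equals $ww^T$ for some $w\in\mathbb R^2$. Since $\Phi^T\Phi-ww^T$ is positive definite, $w^T(\Phi^T\Phi)^{-1}w<1$.

Thus the shortest solution of $\Phi^T\mathbf x=w$ has norm less than one. As $n\ge3$, there is also a solution of norm one. For that regressor, $\Phi^TM\Phi=\Phi^T\Phi-ww^T=\tau Q_0$. Rescaling $\mathbf y$ removes the factor $\tau$. ■

**Theorem 4.3 (Optimal Interval Theorem):** Fix an admissible $q$. Over all planar four-neighbor regions and all real-valued data with *SSE* term $q$, the values of $\rho_{opt}$ have closure exactly $[\rho_{pair},\rho_\infty]$. The upper endpoint is approached by full squares.

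*Proof:* Containment is Theorem 4.2(a). By Lemma 4.3, $q$ occurs on every region with at least three pixels. Growing squares have $P/n\to0$, so their estimates tend to $\rho_\infty$ by Theorem 4.2(b).

Let $\rho_{pair}<r<\rho_\infty$. Then $f_\infty(r)<s(r)<f_{pair}(r)$. Choose $\gamma\in(0,1)$ so that $f=(1-\gamma)f_\infty+\gamma f_{pair}$ satisfies $f(r)=s(r)$.

Take a growing square together with separated pairs, with the fraction of pixels in pairs tending to $\gamma$. Applying (11) to the square shows that $f_\Omega\to f$ pointwise. By Lemma 2.1, $f-s$ changes sign at $r$. Hence $\rho_{opt}\to r$. ■

## V. Evaluation on Extremal Examples

### A. Effect of the Perimeter

Growing squares and the upper bound in (11) show that the area term $g(\rho)$ cannot be increased at any $\rho$. The perimeter constant is forced by regions with scattered missing pixels.

**Proposition 5.1:** The lower bound in (11) is false if $1/16$ is replaced by any larger constant.

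*Proof:* As $\rho\to0$, the middle expression of (11) divided by $\rho^2$ tends to $\operatorname{tr}W^2-n/4$. Put $\varepsilon_u=1/\deg u-1/4$. Summing over ordered pairs of neighbors in $\Omega$ gives

$$\operatorname{tr}W^2-\frac n4=\sum_{(u,v)}\Big(\frac14+\varepsilon_u\Big)\varepsilon_v=\frac P{16}+\sum_{(u,v)}\varepsilon_u\varepsilon_v.$$

Take $\Omega=\{1,\dots,m\}^2\setminus(4\mathbb Z)^2$. Away from the outer boundary, all pixels of degree less than four have odd parity, so no two are adjacent. The last sum is therefore $O(m)$, while $P\sim m^2/4$. ■

### B. Effect of the Neighborhood Structure

One might expect that removing pixels always increases the average number of returns of the walk. That would give Whittle's upper bound for every neighborhood. It is false.

**Proposition 5.2:** Let the neighborhood consist of the eight king moves, the eight knight moves, and $(\pm8,0),(0,\pm8)$. Define $W$, $g$ and $\rho_\infty$ using these 20 steps. There are a region and a value $r\in(0,1)$ with $\operatorname{tr}(I-rW)^{-1}<ng(r)$. For suitable data on that region, $\rho_{opt}>\rho_\infty$.

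*Proof:* We use the local central limit theorem [14, Ch. 2] in the following form. Suppose a symmetric, finitely supported, aperiodic walk generates a sublattice of index $i$ in $\mathbb Z^2$ and has step covariance $\nu I$. Then its return probability at time $k$ is asymptotic to $i/(2\pi\nu k)$. Its Green function at the origin is therefore asymptotic to $\frac{i}{2\pi\nu}\ln\frac1{1-\rho}$ as $\rho\to1$.

The full walk is aperiodic, with $i=1$ and $\nu=(6+20+128)/20=7.7$.

Now keep only the pixels of even parity. The remaining steps are the four diagonal steps and the four long steps. This walk has $i=2$ and $\nu=(4+128)/8=16.5$. It is aperiodic, since it has closed walks of lengths 2 and 9. Because $2/16.5<1/7.7$, its Green function satisfies $g_{even}(r)<g(r)$ for some $r<1$.

Let $\Omega$ consist of the even pixels of a growing square. For each fixed $k$, the quantity $n^{-1}\operatorname{tr}W^k\in[0,1]$ tends to the return probability of this walk. Dominated convergence gives $n^{-1}\operatorname{tr}(I-rW)^{-1}\to g_{even}(r)$. This proves the first claim.

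For such a region, choose $\xi$ with $f_\Omega(r)<\xi<f_\infty(r)$. Set $\kappa=1/(2\xi)$ and $\rho_0=r+\kappa$, so that $s(r)=\xi$. Lemma 4.3 supplies the data, and Lemma 2.1 gives $\rho_\infty<r<\rho_{opt}$. ■

### C. Effect of the Spectral Function

Theorem 4.1 compares averages of the increasing convex function $1/(1-\rho\lambda)$ over two spectra. It does not extend to all increasing convex functions.

The plus-shaped region of five pixels has eigenvalues $1,-1,0,0,0$. Its average of $\max(\lambda,0)$ is $1/5$. On the square lattice,

$$\varphi=\cos\frac{\theta_1+\theta_2}2\,\cos\frac{\theta_1-\theta_2}2$$

has the distribution of a product of two independent cosines of uniform angles. The lattice average is thus $2/\pi^2>1/5$. So no argument that treats all such functions alike can prove Theorem 4.1.

## VI. Conclusions and Future Work

For row-normalized four-neighbor regions and admissible *SSE* terms, the NORTHSTAR bound can be lowered to Whittle's estimate. It can be lowered no further on the basis of the *SSE* term alone. Knowing the area and the perimeter reduces the interval to length $O(P/n)$, which is also the exact order of Whittle's error.

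Two questions remain open here.

1. Is the infinite lattice extremal for the 8- and 12-neighborhoods? Proposition 5.2 shows that a proof must use their geometry.
2. For the four-neighborhood, does $\operatorname{tr}W^k\ge nK^k(0,0)$ hold for each $k$ separately?

## Appendix I: Higher-Dimensional Grids

**Lemma A.1:** For $d\ge3$, the limit $g(1)=\lim_{\rho\to1}g(\rho)$ satisfies $g(1)-1\le1/(d-\sqrt d)$.

*Proof:* If $\pi_d$ is the probability that simple random walk ever returns to its start, then $g(1)-1=\pi_d/(1-\pi_d)$. For $d=3,\dots,7$, the published values of $\pi_d$ are below $0.35$, $0.20$, $0.14$, $0.11$ and $0.09$, respectively [15]. Hence $g(1)-1$ is below $0.54$, $0.25$, $0.17$, $0.13$ and $0.10$. The claimed bounds are at least $0.78$, $0.50$, $0.36$, $0.28$ and $0.22$.

Let $d\ge8$, and let $I_0,I_1$ be the modified Bessel functions. The Fourier formula for $g_1$ gives

$$g(1)-1=d\int_0^\infty\frac{I_1(t)}{I_0(t)}\big(e^{-t}I_0(t)\big)^d\,dt.$$

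Comparing power series gives $I_1/I_0\le t/2$. Since $\sin^2\theta\le2(1-\cos\theta)$, we also have

$$I_1(t)=\frac t\pi\int_0^\pi e^{t\cos\theta}\sin^2\theta\,d\theta\le2t\,\big(I_0(t)-I_1(t)\big).$$

Therefore $(\ln(e^{-t}I_0))'=I_1/I_0-1\le-1/(1+2t)$, and so $e^{-t}I_0(t)\le(1+2t)^{-1/2}$. It follows that

$$g(1)-1\le\frac d2\int_0^\infty t\,(1+2t)^{-d/2}\,dt=\frac d{2(d-2)(d-4)}.$$

This suffices, because

$$2(d-2)(d-4)-d(d-\sqrt d)=(d-2)(d-8)+d(\sqrt d-2)>0.\qquad■$$

**Theorem A.1:** Let $d\ge3$, and let $\Omega\subset\mathbb Z^d$ be a region with row-normalized nearest-neighbor weights. Then $\operatorname{tr}(I-\rho W)^{-1}\ge ng(\rho)$ for $0\le\rho<1$. Consequently $\rho_{opt}\le\rho_\infty$ for every admissible $q$.

*Proof:* Assume $\rho>0$ and put $\eta=d^{-1/2}$. Lemma A.1 and the monotonicity of $\Gamma$ give

$$\Gamma-1\le\frac{1+\eta}{1-\eta}.$$

Take every $b_u=0$ in Lemma 4.2. We show that the right side of (10) is nonnegative.

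If $\deg u\ge2$, then $\sqrt{a_u}\ge\eta$. Hence $(\Gamma-1)(1-\sqrt{a_u})\le1+\sqrt{a_u}$, which gives $(\Gamma-1)(1-\sqrt{a_u})^2\le1-a_u$.

If $\deg u=1$, then $j_u=1$ and $a_u=\eta^2/2$. When the bracket in (10) is nonnegative, there is nothing to prove. Otherwise it is enough to check that

$$(1-\eta)\Big(1-\frac{\eta^2}2\Big)-(1+\eta)\Big(\frac34-\sqrt2\,\eta+\frac{\eta^2}2\Big)=\frac14-\Big(\frac74-\sqrt2\Big)\eta+(\sqrt2-1)\eta^2$$

is positive. This holds because $\eta<0.58$ and $7/4-\sqrt2<0.34$.

The trace inequality follows. By (2), it gives $f_\Omega\ge f_\infty$, and Lemma 2.1 then gives $\rho_{opt}\le\rho_\infty$. ■
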